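# Accelerated Flow for Ergodic Averages: Sampling at the Herding Rate 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a sampler for unnormalized densities on $\mathbb R^d$ whose time averages converge faster than the Monte Carlo rate. It starts from the accelerated flow of Taghvaei and Mehta, in which relative entropy is the potential energy and the momentum is a vector field. We model the momentum as a Gaussian field and split the flow so that a single particle simulates it exactly. After $n$ evaluations of the log-density and its gradient, the error on any fixed function in the Stein reproducing kernel Hilbert space is $O(1/n)$. The weights are positive, the constant is polynomial in $d$, and no convexity or mixing assumption is made. From a warm start, the bound is optimal up to an absolute constant among rules with $n$ nodes. With a Matérn kernel, every function that has finite asymptotic variance under the Metropolis algorithm has zero asymptotic variance under the new sampler.

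## 1 Introduction

Expectations with respect to an unnormalized density $\pi\propto e^{-f}$ are needed in Bayesian prediction, in the training of energy-based models, and in latent variable inference. They are usually computed by Markov chain Monte Carlo (MCMC), whose error after $n$ steps is of order $n^{-1/2}$. Many methods try to improve on this by letting each new sample compensate for the errors of the earlier ones [6, 7, 8, 9, 27].

The benchmark for such methods is the rate $1/n$ of kernel herding [7]. The condition under which that rate was proved fails in infinite-dimensional reproducing kernel Hilbert spaces (RKHS) [1]. For unnormalized densities, herding is applied to the Stein RKHS, and the guarantee in [6] is $O(\sqrt{\log n/n})$, with a global search at each step. To our knowledge, the following question has remained open:

*Can a sampler attain the rate $1/n$ on an infinite-dimensional Stein RKHS, using $n$ local evaluations of the target, without a curse of dimension?*

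In this paper, we show that the answer is yes for each fixed test function. We also show that the rate is optimal, and that in general it cannot hold uniformly over the unit ball.

The construction is based on the accelerated flow for probability distributions of Taghvaei and Mehta [23]. We change it in two ways: (i) the kinetic energy is measured in an RKHS norm, so that the momentum records the accumulated integration error; and (ii) the initial momentum is Gaussian, so that conservation of energy becomes invariance of a probability measure. In equilibrium the momentum is then Gaussian at all times, and the accumulated error cannot grow. Table 1 lists the correspondence.

To obtain an algorithm, position and momentum are advanced in turn, with random switching times chosen to keep the invariance exact. The momentum changes only while the particle is at rest. The resting places, weighted by the resting times, form the output.

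The paper is organized as follows. Sec. 2 reviews the flow of [23]. Sec. 3 describes the new flow, the main result and the lower bounds. Sec. 4 gives the algorithm and compares it with earlier work, and Sec. 5 concludes. Complete proofs are in the appendices.

**Notation:** We write $\nu(\psi)=\int\psi\,d\nu$ and $a_\pm=\max(\pm a,0)$. Relative entropy is denoted by $\mathsf D(\cdot|\cdot)$. A *query* at $x$ returns $f(x)$ and $\nabla f(x)$.

| | Flow of [23] | This paper |
|---|---|---|
| Momentum | gradient field $\nabla\phi$ | Gaussian vector field $v$ |
| Potential energy | $\mathsf D(\rho\vert\pi)$ | $\mathsf D(\rho\vert\pi)$ |
| Norm in the kinetic energy | $L^2(\rho)$ | RKHS |
| Interaction | with the other particles | with the particle's own past |
| One particle gives | Nesterov's ODE | an exact sampler |
| Accelerated quantity | relative entropy | error of time averages |

*Table 1: The two accelerated flows.*

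## 2 Review of the accelerated flow of [23]

Taghvaei and Mehta pose a variational problem for paths of distributions. Its Lagrangian is the expected kinetic energy minus a functional of the distribution. When the functional is $\mathsf D(\rho|\pi)$, Hamilton's equations are

$$
\dot X_t=e^{\alpha_t-\gamma_t}Y_t,\qquad \dot Y_t=-e^{\alpha_t+\beta_t+\gamma_t}\,\nabla\log\frac{\rho_t}{\pi}(X_t), \tag{1}
$$

where $\rho_t=\mathrm{Law}(X_t)$ and $\alpha_t,\beta_t,\gamma_t$ are scaling parameters. The momentum has the form $Y_t=\nabla\phi_t(X_t)$, so it is one vector field shared by all particles. If the scaling parameters are set to zero, smooth solutions conserve the energy

$$
\mathsf D(\rho_t|\pi)+\tfrac12\int|\nabla\phi_t|^2\,d\rho_t. \tag{2}
$$

In [23], damping and displacement convexity are used, under a technical assumption, to obtain a rate for $\mathsf D(\rho_t|\pi)$. The term $\nabla\log\rho_t$ is estimated from an ensemble of particles. With one particle the estimate vanishes, and the method becomes an optimizer.

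## 3 Accelerated flow for a single particle

### 3.1 Motivation and background

Let $k$ be a kernel on $\mathbb R^d$ with RKHS $\mathcal H_k$. Let $\mathcal H=\mathcal H_k^d$ be the corresponding space of vector fields, with norm $\|\cdot\|$. The Stein operator and its feature map are

$$
\mathcal Sg=\nabla\cdot g-\nabla f\cdot g,\qquad \xi(x)=\nabla_xk(x,\cdot)-\nabla f(x)\,k(x,\cdot)\in\mathcal H .
$$

Under the assumptions below, $\mathcal Sg(x)=\langle g,\xi(x)\rangle$ and $\pi(\mathcal Sg)=0$ for $g\in\mathcal H$. The functions $\psi=c+\mathcal Sg$ are the standard test class in kernel methods for unnormalized densities [6, 10, 16, 19]. The integral of such a function is the unknown constant $c$.

The calculations in this subsection are formal and serve only as motivation. Replace the kinetic energy in (2) by $\frac12\|v\|^2$, and smooth the force in (1) with the kernel, as in [17]. Omitting the convective term gives

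$$
\partial_t\rho_t=-\nabla\cdot(\rho_tv_t),\qquad
\partial_tv_t=-\int k(x,\cdot)\nabla\log\frac{\rho_t}{\pi}(x)\,\rho_t(dx)=\rho_t(\xi). \tag{3}
$$

The energy $\mathsf D(\rho_t|\pi)+\frac12\|v_t\|^2$ is conserved, so $v_t$ stays bounded. The force is now linear in $\rho_t$, and therefore

$$
\frac1T\int_0^T\rho_t(\mathcal Sg)\,dt=\frac{\langle v_T-v_0,g\rangle}{T}=O(1/T).
$$

For a single particle the relative entropy is infinite, and this argument fails. To repair it, let $\mathcal G$ be the Gaussian measure with Cameron–Martin space $\mathcal H$, and let $\mathcal G_v$ be its translate by $v$. The energy is itself a relative entropy:

$$
\mathsf D(\rho|\pi)+\tfrac12\|v\|^2=\mathsf D(\rho\otimes\mathcal G_v\,|\,\pi\otimes\mathcal G).
$$

This suggests that the one-particle version of (3),

$$
\dot X_t=V_t(X_t),\qquad \dot V_t=\xi(X_t), \tag{4}
$$

preserves $\pi\otimes\mathcal G$. Indeed, relative to this measure, the two equations have divergences $\mathcal Sv(x)$ and $-\mathcal Sv(x)$, which cancel.

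Solving (4) would take a continuum of queries. The next subsection removes this obstacle without introducing a discretization error.

### 3.2 Piecewise deterministic form of the flow

The following assumptions are used throughout.

**(A1)** The function $e^{-f}$ is integrable and $\nabla f$ is $L$-Lipschitz.

**(A2)** The space $\mathcal H_k$ has a finite or countable orthonormal basis of $C^1$ functions $\varphi_j$ with
$$\sum_j\varphi_j(x)^2\le1,\qquad\sum_j|\nabla\varphi_j(x)|^2\le Ld\qquad\text{for all }x.$$
For independent standard Gaussians $\theta_j$, the series $\sum_j\theta_j\varphi_j$ converges almost surely in $C^1$ on compact sets, and its sum grows at most linearly.

**(A3)** The initial distribution satisfies $\rho_0\le M\pi$.

The last condition in (A2) is automatic for kernels of finite rank. Assumption (A2) also holds for $k(x,y)=\int\cos(\omega\cdot(x-y))\,p(d\omega)$ if the probability measure $p$ has second moment at most $Ld$ and a finite moment of some higher order. This is a standard consequence of the theorems of Kolmogorov, Itô–Nisio and Fernique. After enlarging $L$ if necessary, it covers Gaussian, inverse multiquadric and smooth periodic kernels, and Matérn kernels of smoothness greater than one.

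By (A1), the distribution $\rho_0=\mathcal N(x_0-\nabla f(x_0)/L,\,I/L)$ satisfies (A3) with a finite $M$ for any $x_0$. If $f$ is strongly convex with condition number $\kappa$ and $x_0$ is its minimizer, one can take $\log M=\frac d2\log\kappa$.

Let $(e_j)$ be the orthonormal basis of $\mathcal H$ formed by multiplying the functions $\varphi_j$ by the coordinate vectors. Let $\Theta$ be the linear space of sequences $\theta$ for which $v=\sum_j\theta_je_j$ converges in the sense of (A2). We denote an element of $\Theta$ by its field $v$. By Cauchy–Schwarz, the fields in $\mathcal H$ are bounded with bounded derivatives, and $\mathcal H\subset\Theta$. Also $\xi(x)=\sum_j\mathcal Se_j(x)\,e_j$, so

$$
\|\xi(x)\|\le\sqrt{Ld}+|\nabla f(x)|. \tag{5}
$$

The measure $\mathcal G$ is the law of independent standard Gaussian coefficients, and $\mathcal G(\Theta)=1$.

The state is $Z_t=(X_t,V_t,\sigma_t)\in\mathbb R^d\times\Theta\times\{\pm1\}$. Between jumps it follows one half of (4):

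$$
\begin{aligned}
\sigma_t=+1\ \text{(move)}:&\qquad \dot X_t=V_t(X_t),&&\dot V_t=0,\\
\sigma_t=-1\ \text{(rest)}:&\qquad \dot X_t=0,&&\dot V_t=\xi(X_t).
\end{aligned} \tag{6}
$$

Fix $\lambda>0$. Let $P$ be the random-walk Metropolis kernel for $\pi$, with any nondegenerate centered Gaussian increment. There are two kinds of jump:

- The sign $\sigma$ flips at rate $\lambda+(\sigma\,\mathcal SV(X))_-$.
- The position $X$ makes a step of $P$ at rate $\lambda$.

The initial law is $\rho_0\otimes\mathcal G\otimes\mathrm{Unif}\{\pm1\}$. The output is the time average over the periods of rest:

$$
\hat\pi_T=\frac1{W_T}\int_0^T\mathbf 1_{\{\sigma_t=-1\}}\,\delta_{X_t}\,dt,\qquad W_T=\int_0^T\mathbf 1_{\{\sigma_t=-1\}}\,dt. \tag{7}
$$

If $W_T=0$, set $\hat\pi_T=\delta_{X_0}$. The output is a finitely supported probability measure, and it does not depend on the test function. Algorithm 1 in Sec. 4 simulates the process exactly. Let $N_T$ be the number of queries it makes up to time $T$. Every atom of $\hat\pi_T$ is a query point.

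### 3.3 Main result

Let $\mu=\pi\otimes\mathcal G\otimes\mathrm{Unif}\{\pm1\}$. For $r\in L^2(\pi)$ with mean zero, define

$$
\|r\|_{-1}=\sup\{\pi(ru):\ u\in L^2(\pi),\ \pi(u\,(I-P)u)\le1\}.
$$

The asymptotic variance of $r$ under the Metropolis chain is $2\|r\|_{-1}^2-\pi(r^2)$; see [13].

**Theorem 1.** *Assume (A1)–(A3).*

*(i) The process is defined for all times, and $\mathrm{Law}(Z_t)\le M\mu$. If $\rho_0=\pi$, it is stationary.*

*(ii) Let $\delta\in(0,1)$, $\ell=\log(8M/\delta)$ and $n\ge440\ell$. Choose $\lambda=\sqrt{L(d+\ell)\ell}$ and $T=n/(55\lambda)$. Fix any $\psi=c+\mathcal Sg$ with $g\in\mathcal H$. With probability at least $1-\delta$, we have $N_T\le n$ and*

$$
|\hat\pi_T(\psi)-\pi(\psi)|\le\varepsilon_n\|g\|,\qquad \varepsilon_n:=\frac{880\,\ell\sqrt{L(d+\ell)}}{n}. \tag{8}
$$

*More generally, for any fixed sequence $(g_i)$ in $\mathcal H$, the same statement holds with (8) replaced by*

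$$
\sum_i\hat\pi_T(\mathcal Sg_i)^2\le\varepsilon_n^2\sum_i\|g_i\|^2. \tag{9}
$$

*(iii) For all $\lambda,T>0$, we have $\mathsf P(W_T<T/4)\le Me^{-\lambda T/8}$. For every $\psi\in L^2(\pi)$,*

$$
\mathsf E\Big[(\hat\pi_T(\psi)-\pi(\psi))^2\,\mathbf 1_{\{W_T\ge T/4\}}\Big]^{1/2}
\le4\sqrt M\,\inf_{g\in\mathcal H}\left(\frac{2\|g\|}{T}+\frac{\|\psi-\pi(\psi)-\mathcal Sg\|_{-1}}{\sqrt{\lambda T}}\right). \tag{10}
$$

*(iv) Suppose also that $C_c^\infty(\mathbb R^d)\subset\mathcal H_k$, as is the case for Matérn kernels. Fix $\lambda>0$. For every $\psi\in L^2(\pi)$ with finite asymptotic variance under $P$,*

$$
\sqrt{N_T}\,\big(\hat\pi_T(\psi)-\pi(\psi)\big)\longrightarrow0\quad\text{in probability as }T\to\infty .
$$

*Proof sketch.* The flips transfer between the two modes exactly the mass that each half of the flow compresses or expands. This gives (i). By (6) and (7),

$$
V_T-V_0=W_T\,\hat\pi_T(\xi). \tag{11}
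$$

In equilibrium, $W_T\hat\pi_T(\mathcal Sg)$ is thus a difference of two $\mathcal N(0,\|g\|^2)$ variables, however large $T$ is. Since $W_T$ is close to $T/2$ and $N_T$ grows linearly, (ii) follows. The Metropolis steps control the part of $\psi$ that is not of the form $c+\mathcal Sg$, which gives (iii). A density argument gives (iv). The full proof is in Appendices A and B. ∎

**Remark 1.** Part (ii) uses no spectral gap, and it depends on the initial condition only through $\log M$. It does not say that multimodal targets are easy to sample. A function that separates two deep wells may require a very large $\|g\|$.

**Remark 2.** Choosing $g=0$ in (10) recovers the order of the asymptotic error of $\lambda T$ Metropolis steps. The infimum shows that the sampler gains the benefit of the best regularized Stein control variate without computing it.

### 3.4 Kernel Stein discrepancy as the error

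Inequality (9) gives a bound that is uniform over the unit ball of a smaller space. Take summable weights $w_j>0$, and let $k_w(x,y)=\sum_jw_j\varphi_j(x)\varphi_j(y)$. The functions $\sqrt{w_j}\varphi_j$, multiplied by the coordinate vectors, form an orthonormal basis of $\mathcal H_{k_w}^d$. Applying (9) to this basis gives, with probability at least $1-\delta$,

$$
\mathrm{KSD}_{k_w}(\hat\pi_T):=\sup_{\|g\|_{\mathcal H_{k_w}^d}\le1}\hat\pi_T(\mathcal Sg)\ \le\ \varepsilon_n\Big(d\sum_jw_j\Big)^{1/2}.
$$

Every $C^\infty$ periodic translation-invariant kernel has the form $k_w$: take the Fourier coefficients of $k$ proportional to the square roots of its coefficients. For these kernels, which may have infinite rank, the kernel Stein discrepancy is $O(1/n)$ after $n$ queries, with no factor of $\log n$.

For rapidly decaying kernels, a Stein discrepancy can be made small by sending mass to infinity [10]. Part (i) of the theorem rules this out for the present sampler.

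### 3.5 Gaussian case and optimality

A Gaussian target already shows that Theorem 1(ii) is sharp.

**Proposition 1.** *Let $\pi=\mathcal N(0,I/L)$ on $\mathbb R^d$, and let $n\ge d$. There is a kernel satisfying (A2) with the following properties.*

*(i) Consider any randomized adaptive procedure that knows $\pi$ and $k$, evaluates $\psi$ at no more than $n$ points, and estimates $\pi(\psi)$. For some fixed $\psi=c+\mathcal Sg$ with $\|g\|\le1$, its error is at least $\sqrt{Ld}/(100n)$ with probability at least $3/32$.*

*(ii) Every probability measure $\nu$ with at most $n$ atoms satisfies $\sup_{\|g\|\le1}|\nu(\mathcal Sg)|\ge\frac1{50}\sqrt{Ld/n}$.*

The proof is in Appendix C. For $M=O(1)$ and $\delta=1/20$, the bound (8) is $O(\sqrt{Ld}\,\|g\|/n)$. By part (i), this is optimal in $L$, $d$ and $n$ among rules with $n$ nodes, in the worst case over the kernels allowed by (A2). By part (ii), the test function in (8) must in general be fixed before the sampler is run.

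## 4 Numerical algorithm

The flows in (6) use $f$ only at resting places. The one remaining difficulty is the flip rate during a move, which involves $\nabla f$ along the path. It is handled by Poisson thinning.

Let $y$ be the most recent position of the particle at which a query was made. The algorithm keeps $|X-y|\le L^{-1/2}$, so that $|\nabla f(X)-\nabla f(y)|\le\sqrt L$. The rate

$$
\Lambda=|\nabla\cdot V(X)-\nabla f(y)\cdot V(X)|+\sqrt L\,|V(X)|
$$

can be computed without a query, and it satisfies

$$
|\mathcal SV(X)|\le\Lambda\le|\mathcal SV(X)|+2\sqrt L\,|V(X)|. \tag{12}
$$

---

**Algorithm 1: Single-particle implementation of the accelerated flow**

**Input:** $\rho_0$, $k$, $L$, $P$, $\lambda$, $T$.

1. Draw $X\sim\rho_0$, $V\sim\mathcal G$ and a uniform sign $\sigma$, independently. Query at $X$ and set $y=X$.
2. Follow (6) up to time $T$, interrupted by the events below. After each event that makes a query, set $y$ to the current position.
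   - (a) At rate $\lambda$: query at $X$ and flip $\sigma$.
   - (b) At rate $\lambda$: make a step of $P$, using two queries.
   - (c) While $\sigma=+1$, at rate $\Lambda$: query at $X$, and flip $\sigma$ with probability $(\mathcal SV(X))_-/\Lambda$.
   - (d) While $\sigma=+1$, when the path length since the last query reaches $L^{-1/2}$: query at $X$.
   - (e) While $\sigma=-1$, at rate $(\mathcal SV(X))_+$: flip $\sigma$. No query is needed, because $X=y$.

**Output:** the measure $\hat\pi_T$ in (7).

---

**Remark 3 (Cost model).** Only queries to the target are counted. Drawing $V_0$, simulating clocks with known rates, and solving the ODE for a known field are treated as exact operations. For a kernel of finite rank, $V_0$ is a finite Gaussian vector. In general, (11) expresses $V_t$ as $V_0$ plus one kernel term per resting place. A direct implementation therefore takes at least quadratic arithmetic in $n$, as herding does.

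### 4.1 Comparison with herding, thinning and MCMC

*Thinning.* Generalized kernel thinning [9] achieves error $O(\sqrt{\log n}/n)$ for a fixed RKHS function in any dimension, but it selects its $n$ nodes from $n^2$ input samples. Its Stein version [14] accepts input from a biased, geometrically ergodic chain. Measured in queries, both guarantees are at the Monte Carlo rate.

*Control functionals.* The estimators of [19, 20] beat the Monte Carlo rate by kernel regression. They use signed weights and assume independent or uniformly ergodic samples. Given independent samples from $\pi$, regression of this kind can also reach order $1/n$ on a fixed RKHS function. Theorem 1(ii) requires no such samples, and its query count includes the whole cost of exploring the target.

*Particle flows.* Stein variational gradient descent [17] needs no mixing assumption. With $N$ particles, its general guarantee in Stein discrepancy is $O(N^{-1/2})$ [2], obtained with $N^2$ iterations in [28]. Accelerated Stein flows related to (3) appear in [22, 25]. They evolve an ensemble and aim at the convergence of its current distribution.

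*Repellent chains.* The self-repellent walk of [8] reduces the asymptotic variance on a finite graph by a factor proportional to the repulsion strength. Repulsion from past samples on continuous spaces is studied in [12, 27]. To our knowledge, these works do not improve the exponent $1/2$.

*Sources of the ingredients.* Invariant measures with a Gaussian factor are classical for thermostats [11] and for self-repelling diffusions [3, 24], which are the closest precedents for (4). Those models accumulate their memory along a continuous path and do not give a finite-query rule. Bounding a running sum through a Gaussian stationary law is the idea of the discrepancy walk in [15]. Bounding an averaged gradient by the momentum is used in optimization [21]. The switching rates and their simulation by thinning follow the piecewise deterministic samplers of [4, 5]. The new step is the splitting (6), which preserves both the invariant measure and the error identity (11) with finitely many queries.

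## 5 Conclusion and directions for future work

With a Gaussian momentum field, the flow of [23] leads to a one-particle sampler whose momentum is its own accumulated integration error. This yields the optimal rate $1/n$ on fixed functions of the Stein RKHS. With a Matérn kernel, it also yields zero asymptotic variance whenever the Metropolis variance is finite. Three questions remain: (i) the effect of numerical error in the ODE and in the Gaussian field; (ii) the optimal dependence on $\log M$; and (iii) bounds on the infimum in (10) for specific observables of structured high-dimensional models.

## References

1. F. Bach, S. Lacoste-Julien, G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.
2. S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.
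3. M. Benaïm, C.-E. Gauthier. Self-repelling diffusions on a Riemannian manifold. *Probab. Theory Related Fields*, 2017.
4. J. Bierkens, P. Fearnhead, G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 2019.
5. A. Bouchard-Côté, S. Vollmer, A. Doucet. The bouncy particle sampler. *J. Amer. Statist. Assoc.*, 2018.
6. W. Y. Chen, L. Mackey, J. Gorham, F.-X. Briol, C. Oates. Stein points. *ICML*, 2018.
7. Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. *UAI*, 2010.
8. V. Doshi, J. Hu, D. Y. Eun. Self-repellent random walks on general graphs. *ICML*, 2023.
9. R. Dwivedi, L. Mackey. Generalized kernel thinning. *ICLR*, 2022.
10. J. Gorham, L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.
11. W. G. Hoover. Canonical dynamics: equilibrium phase-space distributions. *Phys. Rev. A*, 1985.
12. J. Hu et al. Score-repellent Monte Carlo. Preprint, 2026.
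13. T. Komorowski, C. Landim, S. Olla. *Fluctuations in Markov Processes*. Springer, 2012.
14. L. Li, R. Dwivedi, L. Mackey. Debiased distribution compression. *ICML*, 2024.
15. Y. P. Liu, A. Sah, M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.
16. Q. Liu, L. Mackey, C. Oates. Probabilistic inference and learning with Stein's method. arXiv:2603.07467.
17. Q. Liu, D. Wang. Stein variational gradient descent. *NeurIPS*, 2016.
18. J. Negrea. *Approximations and Scaling Limits of Markov Chains with Applications to MCMC and Approximate Inference*. PhD thesis, University of Toronto, 2022.
19. C. Oates, M. Girolami, N. Chopin. Control functionals for Monte Carlo integration. *J. Roy. Statist. Soc. B*, 2017.
20. C. Oates, J. Cockayne, F.-X. Briol, M. Girolami. Convergence rates for a class of estimators based on Stein's method. *Bernoulli*, 2019.
21. K. Okamura, N. Marumo, A. Takeda. Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions. Preprint, 2024.
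22. V. Stein, W. Li. Towards understanding accelerated Stein variational gradient flow. arXiv:2509.04008.
23. A. Taghvaei, P. G. Mehta. Accelerated flow for probability distributions. arXiv:1901.03317.
24. P. Tarrès, B. Tóth, B. Valkó. Diffusivity bounds for 1D Brownian polymers. *Ann. Probab.*, 2012.
25. Y. Wang, W. Li. Accelerated information gradient flow. *J. Sci. Comput.*, 2022.
26. L. Wu. A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 2000.
27. M. Ye, T. Ren, Q. Liu. Stein self-repulsive dynamics: benefits from past samples. *NeurIPS*, 2020.
28. Improved analysis of Stein variational gradient descent. arXiv:2612.41400.

## Appendix A. The stationary process

In this appendix the process starts from $\mu$.

**Lemma 1.** *Define*

$$U_1=|\nabla f(x)|^2/L,\qquad U_2=|v(x)|^2,\qquad U_3=(\mathcal Sv(x))^2/\|\xi(x)\|^2,$$

*with $U_3=0$ when $\xi(x)=0$. Then $\mu(e^{U_1/4})\le2^{d/2}$, $\mu(e^{U_2/4})\le2^{d/2}$ and $\mu(e^{U_3/4})\le\sqrt2$.*

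*Proof.* The first bound is the sub-Gaussianity of the score [18]. By (A1),

$$-f(x)+u\cdot\nabla f(x)\le-f(x-u)+L|u|^2/2 .$$

Exponentiating and integrating gives $\pi(e^{u\cdot\nabla f})\le e^{L|u|^2/2}$. Now average over $u\sim\mathcal N(0,I/(2L))$.

For the other two bounds, condition on $x$. Then $v(x)\sim\mathcal N(0,k(x,x)I)$ with $k(x,x)\le1$, and $\mathcal Sv(x)\sim\mathcal N(0,\|\xi(x)\|^2)$. ∎

By Lemma 1 and (5), both $|\mathcal Sv(x)|$ and $|v(x)|$ are $\mu$-integrable. Since $\nabla f$ is $\pi$-integrable, integration by parts with a cutoff gives $\pi(\mathcal Sg)=0$ for $g\in\mathcal H$.

**Lemma 2.** *For every $\lambda\ge0$, the process almost surely makes finitely many jumps in bounded time, and $\mu$ is invariant.*

*Proof.* **Change of variables.** Let $\Phi_t$ be the flow (6). It is defined for all real $t$, because each $v\in\Theta$ is $C^1$ with at most linear growth, and $\xi(x)\in\mathcal H\subset\Theta$. For $z=(x,v,\sigma)$, put $b(z)=\sigma\,\mathcal Sv(x)$. This function is continuous along each flow line. We claim that, for measurable $u\ge0$,

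$$
\int u(\Phi_tz)\exp\Big(\int_0^tb(\Phi_sz)\,ds\Big)\mu(dz)=\mu(u). \tag{13}
$$

For $\sigma=+1$, fix $v$ and let $x_t$ be the flow of $v$ started at $x$. By Liouville's formula, the exponential equals $e^{f(x)-f(x_t)}\det(\partial x_t/\partial x)$. So this part of (13) is the change of variables $x\mapsto x_t$.

For $\sigma=-1$, fix $x$. Since $\mathcal S(v+s\xi(x))(x)=\mathcal Sv(x)+s\|\xi(x)\|^2$, the exponential equals

$$\exp\big(-t\,\mathcal Sv(x)-t^2\|\xi(x)\|^2/2\big).$$

Here $\mathcal Sv(x)=\sum_j\theta_j\langle\xi(x),e_j\rangle$. So this part of (13) is the Cameron–Martin formula for the shift $t\xi(x)$.

**Balance of the jumps.** Let $R(z,dz')$ be the kernel of jump rates. Its total mass is $q=2\lambda+b_-$. A flip preserves $\mu$ and changes the sign of $b$, and $P$ preserves $\pi$. Hence

$$
\mu R=q^*\mu,\qquad q^*:=2\lambda+b_+=q+b .
$$

Let $K_t$ be the kernel of the flow killed at rate $q$. By (13), for any density $a\ge0$, the measure $(a\mu)K_t$ has $\mu$-density

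$$
a(\Phi_{-t}z)\exp\Big(-\int_0^tq^*(\Phi_{-s}z)\,ds\Big).
$$

The density for $a=q^*$ is minus the time derivative of the density for $a=1$. Therefore

$$
\mu K_t+\int_0^t\mu RK_s\,ds=\mu. \tag{14}
$$

**Induction on the number of jumps.** Let $\nu_t^m$ be the law of $Z_t$ restricted to the event that at most $m$ jumps have occurred. Decomposing at the last jump gives

$$
\nu_t^0=\mu K_t,\qquad \nu_t^{m+1}=\mu K_t+\int_0^t\nu_{t-s}^mRK_s\,ds .
$$

By (14) and induction, $\nu_t^m\le\mu$ for all $m$ and $t$. The increasing limit $\nu_t$ is thus at most $\mu$. The expected number of jumps up to time $t$, before any explosion, is $\int_0^t\nu_s(q)\,ds\le t\,\mu(q)<\infty$. So there is no explosion, and $\nu_t$ has mass one. Together with $\nu_t\le\mu$, this gives $\nu_t=\mu$. ∎

The next lemma adapts two standard estimates for nonreversible processes [13, 26].

**Lemma 3.** *For $\lambda>0$, we have $\mathsf P(W_T<T/4)\le e^{-\lambda T/8}$. For $r\in L^2(\pi)$ with mean zero,*

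$$
\mathsf E\Big(\int_0^Tr(X_t)\mathbf 1_{\{\sigma_t=-1\}}\,dt\Big)^2\le\frac T\lambda\,\|r\|_{-1}^2 .
$$

*Proof.* **The generator.** By Lemma 2, the process with $\lambda=0$ defines a contraction semigroup on $L^2(\mu)$. Its paths are right-continuous when $\Theta$ carries the product topology, and bounded continuous functions are dense in $L^2(\mu)$. The semigroup is therefore strongly continuous, and its generator $\mathcal A$ satisfies $\langle u,\mathcal Au\rangle_\mu\le0$.

The full process is obtained by inserting flips and Metropolis steps at independent Poisson times of rate $\lambda$ each. Let $\mathsf F$ be the flip operator. By Duhamel's formula, the full semigroup $\mathcal P_t$ has generator

$$\mathcal L=\mathcal A+\lambda(\mathsf F-I)+\lambda(P-I)$$

on the domain of $\mathcal A$. The last two terms are bounded, self-adjoint and nonpositive.

**The resting time.** For $\alpha>0$, the operator $\lambda(\mathsf F-I)+\alpha\sigma$ acts on the sign variable as a symmetric $2\times2$ matrix. Its largest eigenvalue is $\sqrt{\lambda^2+\alpha^2}-\lambda\le\alpha^2/(2\lambda)$. Thus $\mathcal L+\alpha\sigma-\alpha^2/(2\lambda)$ is dissipative, and the Feynman–Kac formula gives

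$$
\mathsf E\exp\Big(\alpha\int_0^T\sigma_t\,dt\Big)=\langle1,e^{T(\mathcal L+\alpha\sigma)}1\rangle_\mu\le e^{T\alpha^2/(2\lambda)}.
$$

If $W_T<T/4$, then $\int_0^T\sigma_t\,dt>T/2$. Markov's inequality with $\alpha=\lambda/2$ proves the first claim.

**The variance.** Assume $\|r\|_{-1}<\infty$. Put $F(z)=r(x)\mathbf 1_{\{\sigma=-1\}}$ and $\mathcal E(u)=\lambda\langle u,(I-P)u\rangle_\mu$. Apply the definition of $\|r\|_{-1}$ for each fixed $(v,\sigma)$, and then Cauchy–Schwarz. This gives

$$
\langle F,u\rangle_\mu\le c\sqrt{\mathcal E(u)},\qquad c^2=\|r\|_{-1}^2/(2\lambda).
$$

Let $u_t=\int_0^t\mathcal P_sF\,ds$ and $I_T=\int_0^T\langle F,u_t\rangle_\mu\,dt$. By stationarity, the second moment to be bounded equals $2I_T$.

The function $u_t$ is in the domain of $\mathcal L$ and satisfies $\dot u_t=\mathcal Lu_t+F$. Hence

$$
0\le\tfrac12\|u_T\|_{L^2(\mu)}^2\le I_T-\int_0^T\mathcal E(u_t)\,dt .
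$$

It follows that $I_T\le c\,\big(T\int_0^T\mathcal E(u_t)\,dt\big)^{1/2}\le c\sqrt{TI_T}$. So $2I_T\le2c^2T$, as claimed. ∎

## Appendix B. Proof of the main result

By (A3), the law of the whole run of Algorithm 1 is at most $M$ times its law under a stationary start. We therefore work in equilibrium, and multiply probabilities and nonnegative expectations by $M$ at the end.

**(i)** This follows from Lemma 2.

**(ii)** Note that $\ell>2$ and $\lambda T=n/55\ge8\ell$. It suffices to prove (9), and we may assume that every $g_i\ne0$ and $\sum_i\|g_i\|^2=1$.

*The error.* For $g\in\mathcal H$, define $[v,g]=\sum_j\theta_j\langle g,e_j\rangle$. Under $\mathcal G$, this series converges almost surely and has law $\mathcal N(0,\|g\|^2)$. By (11),

$$
W_T\,\hat\pi_T(\mathcal Sg)=[V_T,g]-[V_0,g], \tag{15}
$$

and both $V_0$ and $V_T$ have law $\mathcal G$.

Let $Y_i=W_T\hat\pi_T(\mathcal Sg_i)$. Then $Y_i/(2\|g_i\|)$ is the average of two standard Gaussian variables, which need not be independent. Convexity of $s\mapsto e^{s^2/4}$ gives

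$$\mathsf E\exp\big(Y_i^2/(16\|g_i\|^2)\big)\le\sqrt2 .$$

Jensen's inequality with weights $\|g_i\|^2$ then gives $\mathsf E\exp(\sum_iY_i^2/16)\le\sqrt2$. So $\sum_iY_i^2\le16\ell$ except with probability $\sqrt2e^{-\ell}$. By Lemma 3, $W_T\ge T/4$ except with probability $e^{-\ell}$. When both hold,

$$
\Big(\sum_i\hat\pi_T(\mathcal Sg_i)^2\Big)^{1/2}\le\frac{16\sqrt\ell}{T}=\varepsilon_n .
$$

*The number of queries.* Let $C_T$ count the events (a), (b) and (c) of Algorithm 1, and let $A_T$ be its compensator. Each of these events costs at most two queries. Each event (d) uses up a path length of $L^{-1/2}$. Together with (12), this gives

$$
\begin{aligned}
N_T&\le1+2C_T+\sqrt L\int_0^T|V_t(X_t)|\,dt,\\
A_T&\le2\lambda T+\int_0^T\Big(|\mathcal SV_t(X_t)|+2\sqrt L\,|V_t(X_t)|\Big)dt .
\end{aligned} \tag{16}
$$

The process $\exp(C_t-(e-1)A_t)$ is a nonnegative local martingale. So $C_T\le2A_T+\ell$ except with probability $e^{-\ell}$.

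Let $\bar U_i=T^{-1}\int_0^TU_i(Z_t)\,dt$. By Jensen's inequality and stationarity, these averages satisfy the exponential bounds of Lemma 1. Thus, except with probability $3e^{-\ell}$,

$$
\bar U_1\le4(d+\ell),\qquad\bar U_2\le4(d+\ell),\qquad\bar U_3\le5\ell .
$$

On this event, Cauchy–Schwarz and (5) give

$$
\frac1T\int_0^T|\mathcal SV_t(X_t)|\,dt\le\Big(\sqrt{Ld}+\sqrt{L\bar U_1}\Big)\sqrt{\bar U_3}\le7\lambda,
\qquad
\frac{\sqrt L}T\int_0^T|V_t(X_t)|\,dt\le2\lambda .
$$

Substituting into (16) yields $A_T\le13\lambda T$ and

$$N_T\le1+2\ell+54\lambda T\le55\lambda T=n .$$

The exceptional probabilities sum to less than $7e^{-\ell}$. Multiplied by $M$, this is less than $\delta$.

**(iii)** The bound on $W_T$ is in Lemma 3. Fix $g\in\mathcal H$ and put $r=\psi-\pi(\psi)-\mathcal Sg$. Then

$$
W_T\big(\hat\pi_T(\psi)-\pi(\psi)\big)=W_T\hat\pi_T(\mathcal Sg)+\int_0^Tr(X_t)\mathbf 1_{\{\sigma_t=-1\}}\,dt .
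$$

By (15), the first term has $L^2$ norm at most $2\|g\|$. By Lemma 3, the second has $L^2$ norm at most $\sqrt{T/\lambda}\,\|r\|_{-1}$. Dividing by $W_T\ge T/4$ proves (10).

**(iv)** We first show that, for every mean-zero $r\in L^2(\pi)$ with $\|r\|_{-1}<\infty$,

$$
\inf_{g\in C_c^\infty(\mathbb R^d;\mathbb R^d)}\|r-\mathcal Sg\|_{-1}=0. \tag{17}
$$

Let $p$ be the density of the Gaussian increment, and define

$$m(x,y)=\tfrac12\,p(x-y)\min(\pi(x),\pi(y)),\qquad \Gamma u(x,y)=u(x)-u(y).$$

Then $\pi(u(I-P)u)=\|\Gamma u\|_{L^2(m)}^2$. The function $m$ is continuous and positive. Suppose that $u$ has zero Lebesgue integral over the unit ball $B_1$. For each ball $B\supset B_1$, Jensen's inequality gives

$$
\int_Bu^2\,dx\le\frac1{|B_1|}\int_B\int_{B_1}(\Gamma u)^2\,dy\,dx\le C_B\|\Gamma u\|_{L^2(m)}^2. \tag{18}
$$

For $g\in C_c^\infty$, the function $\mathcal Sg$ is bounded, compactly supported and of mean zero. So (18) implies $\|\mathcal Sg\|_{-1}<\infty$.

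Let $E$ be the closure of $\{\Gamma u:u\in L^2(\pi)\}$ in $L^2(m)$. By the Riesz theorem, each $r$ with $\|r\|_{-1}<\infty$ corresponds to a unique $J_r\in E$ such that $\pi(ru)=\langle J_r,\Gamma u\rangle_m$ for all $u\in L^2(\pi)$. The map $r\mapsto J_r$ is linear, and $\|J_r\|_{L^2(m)}=\|r\|_{-1}$. It is therefore enough to show that any $J\in E$ orthogonal to all the $J_{\mathcal Sg}$ vanishes.

Take such a $J$. Choose $u_i\in L^2(\pi)$ with $\Gamma u_i\to J$ and $\int_{B_1}u_i\,dx=0$. By (18), $u_i$ converges in $L^2_{\mathrm{loc}}$ to some $u$, and $J=\Gamma u$ almost everywhere. For every $g\in C_c^\infty$,

$$
0=\langle J_{\mathcal Sg},J\rangle_m=\lim_i\pi(u_i\,\mathcal Sg)=\int u\,\nabla\cdot(\pi g)\,dx .
$$

By mollification, the last integral also vanishes for $g\in C_c^1$. The density $\pi$ is positive and $C^1$, so we may take $g=w/\pi$ for any $w\in C_c^\infty$. Hence $\nabla u=0$ in the sense of distributions, and $J=0$. This proves (17).

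Now multiply (10) by $\sqrt T$ and let $T\to\infty$ with $g$ fixed. Then minimize over $g$ using (17). Since $\mathsf P(W_T<T/4)\to0$, we obtain $\sqrt T(\hat\pi_T(\psi)-\pi(\psi))\to0$ in probability. Finally, $\mathsf EC_T=\mathsf EA_T$, so (16) and Lemma 1 give $\mathsf EN_T=O(1+T)$. Thus $N_T/T$ is bounded in probability, which proves (iv). ∎

## Appendix C. Proof of Proposition 1

The proof uses Bakhvalov's method of disjoint bumps with random signs. Replacing $g(x)$ by $g(\sqrt Lx)$ carries the case $L=1$ to general $L$ and multiplies $\mathcal Sg$ by $\sqrt L$. So assume $L=1$.

**The kernel.** Let $\varrho$ be the standard normal density on $\mathbb R$. Divide $[0,1]$ into $2n$ equal intervals, and let $h_j$ be the tent function of height one on the $j$th interval. Put $a_j=\int h_j\varrho$. Since $0.24\le\varrho\le0.4$ on $[0,1]$, we have $0.06/n\le a_j\le0.1/n$. Define

$$
u_j(t)=\frac1{\varrho(t)}\int_{-\infty}^t(h_j(s)-a_j)\varrho(s)\,ds .
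$$

This $C^1$ function solves $u_j'(t)-tu_j(t)=h_j(t)-a_j$.

On $[0,1]$, we have $|u_j|\le a_j/0.24$. Outside $[0,1]$, $|u_j(t)|$ equals $a_j$ times the Mills ratio at $|t|$, which is at most $\min(1.26,1/|t|)$. Thus $|u_j(t)|$ and $|tu_j(t)|$ are at most $1/(2n)$ everywhere, and $|u_j'-h_j|\le0.6/n$. Consequently,

$$
\sum_ju_j^2\le\frac1{2n},\qquad\Big(\sum_j(u_j')^2\Big)^{1/2}\le1+\frac{0.6\sqrt{2n}}{n}\le2 .
$$

Let $\varphi_j(x)=\frac12\sqrt d\,u_j(x_1)$ and $k(x,y)=\sum_j\varphi_j(x)\varphi_j(y)$. The functions $h_j-a_j$ are linearly independent. Hence so are the $\varphi_j$, and they form an orthonormal basis of $\mathcal H_k$. Since $n\ge d$, assumption (A2) holds.

For $s\in\{-1,0,1\}^{2n}$, set

$$
g_s=\frac1{\sqrt{2n}}\sum_js_j\varphi_j\cdot(1,0,\dots,0),\qquad
\psi_s(x)=\sqrt{\frac d{8n}}\sum_js_jh_j(x_1).
$$

Then $\|g_s\|\le1$ and $\psi_s=\pi(\psi_s)+\mathcal Sg_s$, with $\pi(\psi_s)=\sqrt{d/(8n)}\sum_js_ja_j$.

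**(i)** Draw independent uniform signs $s_j\in\{\pm1\}$. Each evaluation of $\psi_s$ reveals at most one sign. Condition on the procedure's internal randomness and on its observations. At least $n$ signs remain independent and uniform. Let $Y$ be the sum of $s_ja_j$ over those indices.

The variable $Y$ is symmetric, with variance $\tau^2\ge0.06^2/n$ and $\mathsf EY^4\le3\tau^4$. The Paley–Zygmund inequality gives $\mathsf P(|Y|\ge\tau/2)\ge3/16$. By symmetry, $\mathsf P(|Y-y|\ge\tau/2)\ge3/32$ for every real $y$. With probability at least $3/32$, the error is therefore at least

$$
\sqrt{\frac d{8n}}\cdot\frac{0.03}{\sqrt n}\ge\frac{\sqrt d}{100n}.
$$

Averaging over $s$ shows that the same holds for some fixed $s$.

**(ii)** At least $n$ of the functions $h_j(x_1)$ vanish at every atom of $\nu$. Set $s_j=1$ for these indices and $s_j=0$ for the others. Then $\nu(\psi_s)=0$, and

$$
|\nu(\mathcal Sg_s)|=\pi(\psi_s)\ge0.06\sqrt{\frac d{8n}}\ge\frac1{50}\sqrt{\frac dn}. \qquad\blacksquare
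$$
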